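# The Query Cost of Reusing a Joint Flow Matching Model for Conditional Independence Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow matching model trained once on $p$ variables has been proposed as the source of resamples for all conditional independence tests in causal discovery. We determine the worst-case cost of this reuse when the model is a black box. Let $k$ be the smaller of the number of conditioning variables and the number of variables left out of the test. Over densities with Lipschitz score and bounded second moments, every test needs $e^{\Omega(k)}$ observations or velocity evaluations to distinguish conditional independence from a dependence of constant strength that no conditioning set removes. This holds even if the learned velocity is within $e^{-\Omega(k)}$ of the true one at every point and time. When the masked variables are conditionally strongly log-concave and the flow matching risk is $e^{-\Omega(k)}$, imputation from the conditioning variables alone still costs $e^{\Omega(k)}$. For risk at most $p^{-2}$ and constant accuracy, a sampler with $p^2e^{O(k)}$ evaluations matches both exponents up to constant factors. Under conditional strong log-concavity, a chain started at the complete observation needs only $\widetilde O(p)$ evaluations.

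## 1 Introduction

Constraint-based causal discovery removes an edge once it finds a set that makes the endpoints conditionally independent. For $X=(X_1,\ldots,X_p)$ and $S\subseteq\{3,\ldots,p\}$, the underlying conditional independence (CI) problem is
$$H_0: X_1\perp\!\!\!\perp X_2\mid X_S\qquad\text{versus}\qquad H_1: X_1\not\perp\!\!\!\perp X_2\mid X_S .$$
We write $q=|S|$, $r=p-q-2$ and $k=\min(q,r)$.

Samples alone cannot solve this problem over all continuous laws [2], and discrete laws require repeated values of $X_S$ [3]. The conditional randomization test (CRT) avoids both obstacles, given an accurate sampler for $P_{X_1\mid X_S}$ [4, 5]. A graph search needs such a sampler for each query. Zhao, Yang, Li and Fukumizu [1] obtain all of them from one joint flow matching (FM) model, by masking $X_{S^c}$ and imputing it. Their Langevin-RePaint sampler has total variation (TV) error $O(L^{-1/4}+\sqrt{L^{3/4}\mathcal E})$ after $L$ steps, where $\mathcal E$ is the FM risk. The bound assumes a Lipschitz score and strong log-concavity of $X_{S^c}$ given $X_S$. It also places conditions on the learned field and on the sampler's trajectory. We ask whether a better sampler, or a different kind of test, could do without log-concavity or without these further conditions.

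The closest earlier result is due to Gupta et al. [6], who show that diffusion posterior sampling is intractable if one-way functions exist. It does not settle CI testing. Their hard task is to recover the masked coordinates, which a tester already observes. Xun, Gupta and Price [7] point out that even a coarse estimate of those coordinates makes the instance of [6] easy. The query lower bounds for unconditional diffusion sampling [8, 9] are polynomial in the dimension. The negative results on inexact scores in [10, 11] concern a single noise level, whereas an FM model supplies all levels.

**Contributions.** *(1) A lower bound for every test.* Without log-concavity, a joint model with exponentially small uniform error does not let any test decide one edge at cost $e^{o(k)}$. No cryptographic assumption is needed. *(2) A lower bound for masked imputation.* Under the smoothness and log-concavity assumptions of [1], and with exponentially small FM risk, every masked resampler of cost $e^{o(k)}$ fails on some instance. *(3) Upper bounds.* For inverse-polynomial risk, both exponents are optimal up to constants. Under log-concavity, starting from the complete observation reduces the cost to a polynomial.

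Section 2 states the results, and Appendix A proves them.

## 2 Methods

### 2.1 The joint model and the cost of a query

Let $X\sim P$ and $X(t)=tX+(1-t)\xi$, where $\xi\sim N(0,I_p)$ is independent of $X$. The true velocity is $v_t^*(x)=\mathbb E[X-\xi\mid X(t)=x]$. An *instance* is a law $P$ together with a measurable field $\widehat v$. Its FM risk is
$$\mathcal E=\int_0^1\mathbb E\|\widehat v_t(X(t))-v^*_t(X(t))\|^2\,dt .$$
For a trained model we condition on the training set, which is independent of the test data. Write $Z=X_S$ and $Y=X_{S^c}$.

**Assumption A (Smoothness).** $P$ has a positive $C^2$ density $p_X$. For some $K\ge1$, $\|\nabla^2\log p_X\|_{\rm op}\le K$ everywhere and $\mathbb EX_l^2\le K$ for all $l$.

**Assumption B (Conditional strong log-concavity).** For some $m>0$, $-\nabla_y^2\log p_X\succeq mI$ everywhere.

These are Assumptions 1 and 2 of [1], with the second moment made quantitative. We measure dependence by
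$$\Delta_S(P)=\mathbb E\,d_{\rm TV}\big(P_{X_1,X_2\mid X_S},\,P_{X_1\mid X_S}\otimes P_{X_2\mid X_S}\big).$$

A procedure may draw independent complete rows from $P$ and evaluate $\widehat v$ at adaptively chosen $(t,x)\in[0,1)\times\mathbb R^p$. Its *cost* is the largest total number of rows and evaluations that it uses. All other computation is free.

A *masked resampler* sees only the $S$-coordinates of the rows it must impute, although it may draw other complete rows. Langevin-RePaint is an example. The CRT with $B$ copies reports the p-value $(1+b)/(1+B)$, where $b$ counts the copies whose statistic is at least the observed one.

Below, $K_0,\delta_0,c,k_0$ are positive absolute constants.

### 2.2 A lower bound for every CI test

**Theorem 1.** *Let $k\ge k_0$. For every randomized test of cost at most $e^{ck}$, there are instances $(P_0,\widehat v^{0})$ and $(P_1,\widehat v^{1})$ with the following properties.*

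1. *Both satisfy Assumption A with $K=K_0$, and both have $\sup_{t,x}\|\widehat v_t(x)-v_t^*(x)\|\le e^{-ck}$.*
2. *$P_0$ satisfies $H_0$, whereas $\Delta_{S'}(P_1)\ge\delta_0$ for every $S'\subseteq\{3,\ldots,p\}$.*
3. *$\mathbb P_1(\text{reject})\le\mathbb P_0(\text{reject})+e^{-ck}$.*

A valid test therefore has almost no power against a strong edge. Since no set separates the pair under $P_1$, the bound also applies to any algorithm that decides this edge of the skeleton, whichever conditioning sets it chooses.

The proof stores a table in narrow bumps of the density. The left-out variables locate an entry, the conditioning variables hold its value, and the entry carries a sign of dependence between $X_1$ and $X_2$. Under the null, each value that appears does so twice, with opposite signs that cancel. Under the alternative, each value appears once. Telling these cases apart is the classical collision problem (see [12]).

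Storing a function in two blocks of different scales is an idea of [6], and hidden narrow modes are familiar from sampling lower bounds [13]. The new step is Lemma 2: the true velocity at *any* point and time can be approximated from a small part of the table.

### 2.3 A lower bound for masked imputation

**Theorem 2.** *Let $k\ge k_0$. There is a prior on instances, each of which satisfies $H_0$, Assumption A with $K=K_0$, Assumption B with $m=1/2$, and*
$$\sup_t\,\mathbb E\|\widehat v_t(X(t))-v_t^*(X(t))\|^2\le e^{-ck}.$$
*On average over this prior, every masked resampler of cost at most $e^{ck}$ fails as follows.*

1. *Applied to one row, it has $\mathbb E\,d_{\rm TV}(\widehat P_{X_1\mid X_S},P_{X_1\mid X_S})\ge\delta_0$.*
2. *Applied to $n$ rows in a CRT whose statistic is the sample mean of $\sin X_1\sin X_2$, it gives the p-value $1/(B+1)$ with probability at least $1-(B+1)e^{-\delta_0^2n}-e^{-ck}$.*

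Consequently, no change to the grid, the correction or the masked sampler can give Theorem 1 of [1] with constants polynomial in $p$ from Assumptions A and B and the FM risk alone. Some further hypothesis, such as the density-ratio bound assumed in [1], is necessary.

### 2.4 Two conditional resamplers

Let $s_\eta$ be the score of $X+\sqrt\eta\,\xi$. With $t=1/(1+\sqrt\eta)$, the model estimates it by
$$\widehat s_\eta(x)=\frac{\widehat v_t(tx)-x}{\sqrt\eta+\eta}.$$
Our first resampler builds a density estimate from these scores and applies importance resampling to a block of at most $k+2$ coordinates.

**Theorem 3.** *Suppose that Assumption A holds, $0<\epsilon<1$ and $\mathcal E\le\epsilon^3/\sqrt{Kp}$. There is a masked resampler that uses $O\big(p^2(eK/\epsilon)^{k+11}\big)$ evaluations and no additional rows, and satisfies*
$$\mathbb E\,d_{\rm TV}(\widehat P_{Y\mid Z},P_{Y\mid Z})\le20\epsilon .$$

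The second resampler starts from the observed value $Y_0=Y$ and iterates
$$Y_{\ell+1}=Y_\ell+\lambda\big[\widehat s_{\eta_\ell}\big((Y_\ell,Z)+\sqrt{\eta_\ell}\,\xi_\ell\big)\big]_Y+\sqrt{2\lambda}\,\xi_\ell' .\tag{1}$$
Here $\eta_\ell$ is uniform on $[\lambda,2\lambda]$, the vectors $\xi_\ell,\xi'_\ell$ are standard normal, and all are independent. Monte Carlo tests started at the data go back to Besag and Clifford [14]. Koehler and Vuong [15] showed that data-based initialization tolerates $L^2$ score error. The next theorem adapts these ideas by the standard argument of [16], and its interest lies in the contrast with Theorem 2.

**Theorem 4.** *Suppose that Assumptions A and B hold and $0<\epsilon<1$. Set $T=1+m^{-1}\log(Kp/\epsilon)$, $L=\lceil T^2K^2p/\epsilon^2\rceil$ and $\lambda=T/L$. If $\mathcal E\le\epsilon^2L^{-3/2}$, then*
$$\mathbb E\,d_{\rm TV}\big(\mathcal L(Y_L\mid X),P_{Y\mid Z}\big)\le3\epsilon .$$

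**Corollary 1.** *Under Assumption A, suppose that the output law of a resampler given $X$ is within $\epsilon'$ of $P_{Y\mid Z}$ in expected TV distance. The CRT built from independent runs of it has type-I error at most $\alpha+nB\epsilon'$ at level $\alpha$. If $\epsilon'$ is small enough in terms of $(K,\delta)$, then $O_{K,\delta}(1)$ rows and runs distinguish $\Delta_S=0$ from $\Delta_S\ge\delta$ with error probability at most $1/10$.*

Table 1 combines these results.

| Task | Assumption A | Assumptions A and B |
|---|---|---|
| Masked resampling to TV error $\delta$ | $e^{\Theta(k)}$ | $e^{\Theta(k)}$ |
| Testing $\Delta_S=0$ against $\Delta_S\ge\delta$ | $e^{\Theta(k)}$ | $O(p\log^2p)$ |

*Table 1. Worst-case cost for fixed $K\ge K_0$, $m\le1/2$ and $\delta<\delta_0$, when $\mathcal E\le p^{-2}$, $k\ge(2/c)\log p$ and $p$ is large.*

The proofs of Theorem 3 and Corollary 1 also apply to any marginal of $P$. A sufficiently accurate flow for $(X_1,X_2,X_S)$ alone has $r=0$, so it answers the query with $O(q^2)$ evaluations. The exponential cost in Theorem 1 therefore comes from including the other variables in the model. The standalone benchmark of [1] has $r=0$ and its default refinement pools have four variables, so both settings have small $k$.

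## 3 Conclusion

In the worst case, reusing a joint flow is cheap only when the conditioning set is small or nearly complete. Conditional log-concavity removes this restriction for a resampler that keeps the observed row, but not for one that masks it.

Our lower bounds concern black-box access. Their fields are piecewise constant and have exponentially long descriptions, and their constants are far from optimized. They leave open what can be gained from the weights of a small network or from sparsity of the causal graph.

## References

[1] S. Zhao, Y. Yang, S. Li, K. Fukumizu. Reusable conditional resampling via flow matching for constraint-based causal discovery. arXiv:2602.08315, 2026.

[2] R. Shah, J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 2020.

[3] C. Canonne, I. Diakonikolas, D. Kane, A. Stewart. Testing conditional independence of discrete distributions. *STOC*, 2018.

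[4] E. Candès, Y. Fan, L. Janson, J. Lv. Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *JRSS B*, 2018.

[5] T. Berrett, Y. Wang, R. Barber, R. Samworth. The conditional permutation test for independence while controlling for confounders. *JRSS B*, 2020.

[6] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727, 2024.

[7] Z. Xun, S. Gupta, E. Price. Posterior sampling by combining diffusion models with annealed Langevin dynamics. arXiv:2510.26324, 2025.

[8] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

[9] Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.

[10] D. Cao, A. Chen, K. Sridharan, Y. Wu. On the robustness of Langevin dynamics to score function error. arXiv:2603.11319, 2026.

[11] A. Gu, K. Tian, H. Yang, Y. Zhu. The tractability landscape of sampling with inexact scores. arXiv:2607.19004, 2026.

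[12] S. Aaronson. Quantum lower bound for the collision problem. *STOC*, 2002.

[13] R. Ge, H. Lee, A. Risteski. Simulated tempering Langevin Monte Carlo II. arXiv:1812.00793, 2018.

[14] J. Besag, P. Clifford. Generalized Monte Carlo significance tests. *Biometrika*, 1989.

[15] F. Koehler, T.-D. Vuong. Sampling multimodal distributions with the vanilla score: benefits of data-based initialization. *ICLR*, 2024.

[16] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.

[17] J. Sohl-Dickstein, E. Weiss, N. Maheswaranathan, S. Ganguli. Deep unsupervised learning using nonequilibrium thermodynamics. *ICML*, 2015.

[18] G. Reeves, H. Pfister. Information-theoretic proofs for diffusion sampling. *ISIT*, 2025.

[19] A. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. Control*, 1959.

[20] S. Bobkov, I. Gentil, M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.*, 2001.

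## A Theoretical Results

### A.1 Notation

The letter $C$ denotes absolute constants. In A.2–A.5, $k$ is sufficiently large and $c=1/1000$. We write $\varphi_\eta$ for the density of $N(0,\eta I)$ in any dimension, $\gamma=\varphi_1$, and $\nu(h)=\int h\,d\nu$. The triangle inequality gives
$$\mathbb E_{Z\sim P_Z}\,d_{\rm TV}(P_{Y\mid Z},P'_{Y\mid Z})\le2d_{\rm TV}(P,P').\tag{2}$$

Suppose that $p_X=\gamma h/\mathcal Z$, with $h$ and $\nabla h$ bounded and continuous. For a given $(t,x)$, put
$$\tau^2=t^2+(1-t)^2,\qquad\mu=tx/\tau^2,\qquad\sigma=(1-t)/\tau,\qquad\nu=N(\mu,\sigma^2I).$$
Gaussian conditioning shows that $X(t)$ has density $p_t(x)=\varphi_{\tau^2}(x)\nu(h)/\mathcal Z$. The identity $tv_t^*(x)=x+(1-t)\nabla\log p_t(x)$ then yields
$$v^*_t(x)=\frac{2t-1}{\tau^2}\,x+\frac{1-t}{\tau^2}\,\frac{\nu(\nabla h)}{\nu(h)}.\tag{3}$$
This extends to $t=0$ by continuity. The coefficient $(1-t)/\tau^2$ is at most $2$.

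### A.2 Construction of the hard distributions

Let $z$ denote $k$ of the conditioning coordinates, and let $w$ denote $k$ of the left-out coordinates. The function $h$ will depend only on $(x_1,x_2,z,w)$, so the remaining coordinates are independent standard normal.

**Centers.** Put $M=2\lfloor e^{k/8}/2\rfloor$. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of the cube. Greedy selection therefore gives $c_1,\ldots,c_M\in\{\pm1\}^k$ at pairwise Euclidean distances at least $\sqrt k$.

Fix a small absolute constant $\kappa>0$, and set $\Lambda=\kappa^{-1/2}$ and $z_u=10\kappa c_u$. We take $\kappa$ so small that
$$\Lambda\ge8\log\frac{20}\kappa,\qquad\frac12\Big(\frac1{3\sqrt\kappa}-1\Big)^2\ge\frac12\big(\kappa^{-1/3}-1\big)^2\ge\Lambda+1,\qquad24\kappa^{1/6}+72\kappa\le\frac1{400}.\tag{4}$$

**Cutoffs.** Choose a smooth, nonincreasing, eventually constant function $\zeta$ on $[0,\infty)$ with
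$$\zeta=1\text{ on }[0,1],\qquad\zeta(2)=-1,\qquad\zeta''\le\kappa^2/(4\Lambda).$$
Such a function can be taken concave on $[0,2]$, with a slope that then returns slowly to zero. Let $\varsigma(a)\ge\max(a,0)$ be smooth and nondecreasing, with equality when $|a|\ge1/4$. On $\mathbb R^k$ define
$$\widetilde\chi(y)=\zeta\big(\|y\|/(\kappa\sqrt k)\big),\qquad\chi=\varsigma\circ\widetilde\chi .$$
Then $0\le\chi\le1$, with $\chi=1$ for $\|y\|\le\kappa\sqrt k$ and $\chi=0$ for $\|y\|\ge2\kappa\sqrt k$. Also $\widetilde\chi\le\chi$, with equality wherever $\chi\ge1/2$. Both functions are bounded by $C$, have gradients at most $C/\sqrt k$, and have Hessians at most $C/k$ in operator norm.

**The tested pair.** Let $\psi(a)=\cos a-e^{-1/2}$. For $f,g\in[-1,1]$, define
$$\rho_{f,g}(x_1,x_2)=\Big(1+\frac f5\sin x_1\Big)\Big(1+\frac f5\sin x_2\Big)+\frac g{25}\psi(x_1)\psi(x_2).$$
This lies in $[1/2,2]$. Both $\sin$ and $\psi$ have Gaussian mean zero, so $\gamma\rho_{f,g}$ is a density.

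**Tables.** A table has entries $(u_j,g_j)\in[M]\times\{\pm1\}$ for $j\in[M]$. Define
$$\beta_{u,j}=\exp\{\Lambda k\,\chi(z-z_u)\chi(w-c_j)\}-1,\qquad h_j=\beta_{u_j,j}\,\rho^{(j)},\qquad h=h_0+\sum_{j=1}^Mh_j ,$$
and let $P$ have density $\gamma h/\mathcal Z$. We use two designs.

- *Design I.* For public signs $f_1,\ldots,f_M$, let $f(z)=\sum_uf_u\chi((z-z_u)/2)$. Take $h_0=\rho_{f(z),0}$ and $\rho^{(j)}=\rho_{f_{u_j},g_j}$.
- *Design II.* Take $h_0=1$ and $\rho^{(j)}=\rho_{g_j,0}$.

The summands of $f(z)$ have disjoint supports, and $f(z)=f_u$ on the support of $\beta_{u,j}$. In both designs, $h_0$ is known and $h_j$ is determined by entry $j$.

By rotation invariance, $\mathcal N=\gamma(\beta_{u,j})$ does not depend on $(u,j)$. Each ball of radius $\kappa\sqrt k$ about a center contains a cube of side $2\kappa$ on which $\|y\|^2\le4k$. Its Gaussian mass is thus at least $(\kappa/10)^k$. By (4),
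$$\mathcal Z=1+M\mathcal N\ge(e^{\Lambda k}-1)(\kappa/10)^{2k}\ge e^{3\Lambda k/4}.\tag{5}$$
Let $G_j$ have density $\gamma h_j/\mathcal N$, and let $G=M^{-1}\sum_jG_j$. Then $P=\mathcal Z^{-1}\gamma h_0+(1-\mathcal Z^{-1})G$. Hence $d_{\rm TV}(P,G)\le e^{-k}$, and a row from $P$ can be generated by reading at most one entry.

**Lemma 1 (Regularity).** *Let $\Psi=\Lambda k\sum_j\chi(z-z_{u_j})\chi(w-c_j)$. Then $e^\Psi/2\le h\le2e^\Psi$ and $\|\nabla\log h\|\le C\sqrt k$. Moreover, $P$ satisfies Assumption A with an absolute constant.*

*Proof.* The summands of $\Psi$ have disjoint supports, so $\|\nabla\Psi\|\le C\sqrt k$ and $\|\nabla^2\Psi\|_{\rm op}\le C$. Since $\Psi\ge0$, Taylor's inequality at $x-\nabla\Psi(x)/C$ gives $\|\nabla\Psi\|^2\le2C\Psi$. The gradient and Hessian of $e^{-\Psi}$ are therefore bounded by an absolute constant.

On the set $\|w-c_j\|<\sqrt k/2$,
$$h=e^\Psi\big[(1-e^{-\Psi})\rho^{(j)}+e^{-\Psi}h_0\big].$$
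The bracket lies in $[1/2,2]$, and its gradient and Hessian are bounded by $C$. Off the supports of the bumps, $h=h_0$. This proves the bounds on $h$ and on the derivatives of $\log h$.

Under $G_j$, the law of $w$ is invariant under the signed permutations that fix $c_j$. These act transitively on coordinates, so $\mathbb Ew_l^2=\mathbb E\|w\|^2/k\le4$. The same argument applies to $z$. The density $\gamma h_0$, and the density of $(X_1,X_2)$ under $G_j$, are at most twice the Gaussian density. All second moments are thus bounded. ∎

### A.3 Simulation of the velocity field

**Lemma 2 (Few entries determine the velocity).** *In either design, each table has a random field $\widehat v$ that always satisfies*
$$\sup_{t,x}\|\widehat v_t(x)-v_t^*(x)\|\le e^{-k/300}$$
*and has the following property. Any procedure of cost at most $e^{k/100}$ can be simulated by adaptively reading at most $R=2e^{k/20}$ table entries, except on an event of probability $Cke^{-k/100}$.*

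*Proof.* Fix $(t,x)$. We first estimate the vector $\nu(h,\nabla h)$ to within $e^{-k/200}\nu(h)$. The contribution of $h_0$ is known. Put
$$\bar\beta_{u,j}=(1+\beta_{u,j})\,\mathbf 1\{\|z-z_u\|\le2\kappa\sqrt k,\ \|w-c_j\|\le2\kappa\sqrt k\}.$$
Then
$$\|(h_j,\nabla h_j)\|\le C\sqrt k\,\bar\beta_{u_j,j},\qquad\sum_j\bar\beta_{u_j,j}\le e^\Psi\le\min(2h,e^{\Lambda k}).\tag{6}$$
Since $\nu(h)\ge1/2$, we may discard any collection of bumps whose supports have total $\nu$-mass at most $e^{-(\Lambda+1)k}$. All supports lie in $\{\|z\|\le12\kappa\sqrt k\}$. There are three cases.

*Case 1: $\sigma^2\le\kappa$.* Read the entry whose center $c_j$ is nearest to $\mu_w$. Every other center is at distance at least $\sqrt k/2$ from $\mu_w$, so every other bump lies in $\{\|w-\mu_w\|\ge\sqrt k/3\}$. By Gaussian concentration, this set has $\nu$-mass at most
$$\exp\Big\{-\frac k2\Big(\frac1{3\sqrt\kappa}-1\Big)^2\Big\}.$$
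By (4), the other bumps can be discarded.

*Case 2: $\sigma^2>\kappa$ and $\|\mu_z\|>\sigma\kappa^{-1/3}\sqrt k$.* Since $12\kappa<\sigma$, all supports lie in a half-space at distance at least $\sigma(\kappa^{-1/3}-1)\sqrt k$ from $\mu$. By (4), every bump can be discarded.

*Case 3: $\sigma^2>\kappa$ and $\|\mu_z\|\le\sigma\kappa^{-1/3}\sqrt k$.* On $\{\|z\|\le12\kappa\sqrt k\}$, the log-density of $N(\mu_z,\sigma^2I)$ oscillates by at most
$$\frac{24\kappa\sqrt k\,\|\mu_z\|+72\kappa^2k}{\sigma^2}\le(24\kappa^{1/6}+72\kappa)k\le\frac k{400}.$$
The function $\bar\beta_{u,j}$ is a translate in $z$ of $\bar\beta_{1,j}$. Their $\nu$-integrals therefore agree up to a factor $e^{k/400}$.

Draw an index $J$ with probabilities $\alpha_j\propto\nu(\bar\beta_{1,j})$, which do not depend on the table. The vector $\nu(h_J,\nabla h_J)/\alpha_J$ is unbiased for $\sum_{j\ge1}\nu(h_j,\nabla h_j)$. By (6), its norm is at most
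$$C\sqrt k\,e^{k/400}\sum_j\nu(\bar\beta_{1,j})\le C\sqrt k\,e^{k/200}\,\nu(h).$$
Average $\lceil e^{k/25}\rceil$ independent copies. By Chebyshev's inequality, the error exceeds $e^{-k/200}\nu(h)$ with probability at most $Cke^{-k/50}$.

In each case, substitute the estimate into (3). Because $\|\nu(\nabla h)\|\le C\sqrt k\,\nu(h)$, the velocity error is at most $C\sqrt k\,e^{-k/200}$, except with probability $Cke^{-k/50}$.

It remains to define a field. There are finitely many tables and sign vectors, and each $v^*$ is continuous. Hence $[0,1)\times\mathbb R^p$ has a countable Borel partition such that every $v^*$ oscillates by at most $e^{-k}$ on every cell. Choose one point in each cell and run the estimator there, with independent randomness for different cells. Let $\widehat v$ equal the estimate on that cell if the estimate meets the error bound, and the true velocity at the chosen point otherwise. This gives the uniform bound.

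The simulator always returns the estimate. For a fixed table, the randomness of a newly visited cell is independent of the preceding computation. A union bound over the evaluations gives the failure probability. Each row or evaluation reads at most $\lceil e^{k/25}\rceil$ entries, for a total of at most $R$. ∎

### A.4 Proof of Theorem 1

Use Design I with independent uniform signs $f_u$, and take the field of Lemma 2. Draw the table independently of $f$ from one of two priors.

- Under $\Pi_0$, take a uniform perfect matching of $[M]$. Assign distinct uniformly random values $u$ to the pairs. Give the two members of each pair opposite signs $g$, in random order.
- Under $\Pi_1$, let $u$ be a uniform permutation, and let the $g_j$ be independent uniform signs.

**The null holds under $\Pi_0$.** The integral $\int\gamma(w)\beta_{u,j}(z,w)\,dw$ does not depend on $j$, and it vanishes unless $f(z)=f_u$. Moreover $\rho_{f,1}+\rho_{f,-1}=2\rho_{f,0}$. After integrating out $w$, the conditional density of $(X_1,X_2)$ given $X_S$ is therefore exactly $\gamma\rho_{f(z),0}$. This is a product density.

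**The edge is strong under $\Pi_1$.** Condition on $u$ and fix $S'$. Work first under $G$, and let $J$ be the mixture index. The law of $(J,X_{S'})$ does not depend on $f$ or $g$. Put $\bar f=\mathbb E[f_{u_J}\mid X_{S'}]$ and $\bar g=\mathbb E[g_J\mid X_{S'}]$. The conditional density of $(X_1,X_2)$, minus the product of its marginals, equals
$$\frac{\gamma(x_1,x_2)}{25}\big[(1-\bar f^2)\sin x_1\sin x_2+\bar g\,\psi(x_1)\psi(x_2)\big].$$
The two product functions are linearly independent in $L^1(\gamma)$, and $|\bar g|\ge\bar g^2$. Hence, for an absolute constant $a_0>0$,
$$\Delta_{S'}(G)\ge a_0\,\mathbb E[1-\bar f^2+\bar g^2]=a_0\big[1+\Phi(f\circ u)-\Phi(g)\big],$$
where $\Phi(g)=\min_{|\phi|\le1}\mathbb E(g_J-\phi(X_{S'}))^2$.

The vectors $f\circ u$ and $g$ are independent and identically distributed. Changing one sign changes $\Phi$ by at most $4/M$. McDiarmid's inequality gives
$$\mathbb P\{\Phi(f\circ u)-\Phi(g)\le-1/2\}\le e^{-M/64}.$$
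Only the $4^k$ subsets of the coordinates $(z,w)$ matter. By (2) and the triangle inequality, $|\Delta_{S'}(P)-\Delta_{S'}(G)|\le4d_{\rm TV}(P,G)$. Thus $\min_{S'}\Delta_{S'}(P)\ge a_0/3$, except with probability $4^ke^{-M/64}$.

**The priors are indistinguishable.** Suppose that $i$ entries have been read under $\Pi_0$, and that no two of them are matched. A new index is matched to one of them with probability $i/(M-i)$. Otherwise its value is uniform among the unseen values and its sign is uniform, exactly as under $\Pi_1$. The two reading processes can therefore be coupled to agree except with probability
$$R^2/(M-R)\le Ce^{-k/40}.$$
By Lemma 2, the average rejection probabilities under the two priors differ by at most $Cke^{-k/100}$. Condition $\Pi_1$ on the strong-edge event. Choose a null instance whose rejection probability is at least the null average, and an alternative whose rejection probability is at most the alternative average. Together with Lemma 1, this proves the theorem for any $\delta_0\le a_0/3$. ∎

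### A.5 Proof of Theorem 2

Use Design II with the prior $\Pi_1$ and the field of Lemma 2. We keep this field and replace $P$ by a nearby law. Set
$$g(z)=\sum_jg_j\chi\Big(\frac{z-z_{u_j}}2\Big),\qquad\widetilde\Psi=\Lambda k\sum_j\chi(z-z_{u_j})\widetilde\chi(w-c_j),\qquad\widetilde h=\rho_{g(z),0}\,e^{\widetilde\Psi}.$$
Let $\widetilde P$ have density $\gamma\widetilde h/\widetilde{\mathcal Z}$. The instance is $(\widetilde P,\widehat v)$.

**Null and curvature.** Given $z$, the density factorizes over $x_1$, $x_2$ and $w$, so $H_0$ holds. Since $u$ is injective, at most one summand is active at each $z$. It follows that $\|\nabla\log\widetilde h\|\le C\sqrt k$ and $\|\nabla^2\log\widetilde h\|_{\rm op}\le C$.

The radial eigenvalue of $\nabla_w^2\widetilde\Psi$ is at most $1/4$ by the bound on $\zeta''$. Its other eigenvalues are nonpositive because $\zeta'\le0$. The second derivative of $\log(1+\frac g5\sin a)$ is also at most $1/4$. This gives Assumption B with $m=1/2$.

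**Closeness.** Where $\Psi>\Lambda k/2$, we have $\widetilde\Psi=\Psi$ and $\widetilde h-h=\rho^{(j)}-1$ for the active index $j$. Elsewhere, both $h$ and $\widetilde h$ are at most $2e^{\Lambda k/2}$. Therefore
$$|\widetilde h-h|\le2e^{\Lambda k/2},\qquad\|\nabla\widetilde h-\nabla h\|\le C\sqrt k\,e^{\Lambda k/2}.\tag{7}$$
By (5), $\widetilde{\mathcal Z}\ge\mathcal Z/2$ and $d_{\rm TV}(\widetilde P,P)\le e^{-k}$. Since $\widetilde h\le4h$, the second moments remain bounded, and Assumption A holds.

**Risk.** Let $a=\nu(\nabla h)/\nu(h)$ and $\widetilde a=\nu(\nabla\widetilde h)/\nu(\widetilde h)$. Both have norm at most $C\sqrt k$, and
$$\widetilde a-a=\frac{\nu(\nabla\widetilde h-\nabla h)-a\,\nu(\widetilde h-h)}{\nu(\widetilde h)}.$$
Under $\widetilde P$, the density of $X(t)$ is $\varphi_{\tau^2}\nu(\widetilde h)/\widetilde{\mathcal Z}$. By (7),
$$\mathbb E\|\widetilde a-a\|^2\le C\sqrt k\,\mathbb E\|\widetilde a-a\|\le Ck\,e^{\Lambda k/2}/\widetilde{\mathcal Z}\le Cke^{-k}.$$
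Together with (3) and Lemma 2, this proves the risk bound at every $t$.

**Failure of the resampler.** Replace the $n$ test rows by draws from $G$, and any additional rows by draws from $P$. Then apply the simulator of Lemma 2. These changes have total TV cost at most $Cke^{-k/100}$.

Let $J_l$ be the mixture index of test row $l$, and put $U_l=u_{J_l}$. The $U_l$ are independent, uniform, and independent of the table. The law of the $S$-coordinates of that row depends only on $U_l$. We may therefore give the resampler the $U_l$ and let it generate those coordinates itself.

Each newly read entry has its value in $\{U_1,\ldots,U_n\}$ with probability at most $n/(M-R)$. Except with probability $nR/(M-R)+n^2/M\le Ce^{-k/40}$, the $U_l$ are distinct and no entry $J_l$ is read. Conditional on any such view, the $g_{J_l}$ are independent uniform signs. The pairs $(X_1,X_2)$ in the test rows are then i.i.d. and independent of all copies, with
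$$\mathbb E\sin X_2=0,\qquad\mathbb E[\sin X_1\sin X_2]=a_1:=\big(\gamma(\sin^2)/5\big)^2>0 .$$

So the observed statistic has conditional mean $a_1$, and each resampled statistic has conditional mean zero. By Hoeffding's inequality, each of the $B+1$ statistics falls on the wrong side of $a_1/2$ with probability at most $e^{-na_1^2/8}$. This proves part 2 with $\delta_0=\min(a_0,a_1)/3$.

For part 1, take $n=1$ and let $X_1'$ be the copy. The preceding argument gives $\mathbb E[(\sin X_1-\sin X_1')\sin X_2]\ge2a_1/3$. In each instance, both $X_1$ and $X_1'$ are independent of $X_2$ given $X_S$. The left side is thus at most $2\,\mathbb E\,d_{\rm TV}(\widehat P_{X_1\mid X_S},\widetilde P_{X_1\mid X_S})$. ∎

### A.6 Proof of Theorem 3

Assumption A gives
$$\mathbb E(\partial_l\log p_X)^2\le K,\qquad p(v\mid o)\le(K/2\pi)^{d/2}\tag{8}$$
for every block $V$ of $d$ coordinates, with complementary block $O$. The first bound follows by integration by parts. The second follows by exponentiating and integrating the quadratic Taylor lower bound for $\log p(\cdot\mid o)$. This proof uses only (8) and the second moments, and these bounds pass to marginals.

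Let $\operatorname{err}(\eta)=\mathbb E\|(\widehat s_\eta-s_\eta)(X+\sqrt\eta\,\xi)\|^2$. The substitution $t=1/(1+\sqrt\eta)$ has $|d\eta|=2\sqrt\eta(1+\sqrt\eta)^2\,dt$. Hence
$$\int_\lambda^\infty\operatorname{err}(\eta)\,d\eta\le2\mathcal E/\sqrt\lambda .\tag{9}$$

The next lemma combines the path likelihood of [17] with an entropy calculation of the kind used in [18].

**Lemma 3 (Density estimate).** *With $O((Kp)^2\epsilon^{-4})$ evaluations, one can compute a random $\widehat p(x)\ge0$ such that $\int\mathbb E|\widehat p(x)-p_X(x)|\,dx\le3\epsilon$. At the same cost, one can sample from a law $Q$ with $d_{\rm TV}(Q,P)\le3\epsilon/2$.*

*Proof.* Put $\lambda=\epsilon^2/(Kp)$ and $L=\lceil\lambda^{-2}\rceil$. Draw $U$ uniformly from $[0,1]$. Set $\eta_0=0$, and for $1\le\ell\le L$ set $\eta_\ell=(\ell+U)\lambda$ and $\lambda_\ell=\eta_\ell-\eta_{\ell-1}\le2\lambda$. Starting from $x_0=x$, generate $x_\ell\sim N(x_{\ell-1},\lambda_\ell I)$, and return
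$$\widehat p(x)=\varphi_{\eta_L}(x_L)\prod_{\ell=1}^L\frac{\varphi_{\lambda_\ell}\big(x_{\ell-1}-x_\ell-\lambda_\ell\widehat s_{\eta_\ell}(x_\ell)\big)}{\varphi_{\lambda_\ell}(x_\ell-x_{\ell-1})}.$$

Given $U$, let $\mathsf P$ be the law of the forward path when $x_0\sim P$. The numerator, including the first factor, is the density of a reverse Markov chain $\mathsf Q$. Let $Q$ be the law of its endpoint $x_0$, averaged over $U$. The integral in the statement equals $2\,\mathbb E_Ud_{\rm TV}(\mathsf P,\mathsf Q)$.

Let $\mathsf H_\ell$ and $\mathsf I_\ell$ be the entropy and Fisher information of $x_\ell$ under $\mathsf P$. Tweedie's formula gives $\mathbb E[x_{\ell-1}-x_\ell\mid x_\ell]=\lambda_\ell s_{\eta_\ell}(x_\ell)$. Consequently,
$$\mathbb E\|x_{\ell-1}-x_\ell-\lambda_\ell\widehat s_{\eta_\ell}(x_\ell)\|^2=\lambda_\ell p-\lambda_\ell^2\mathsf I_\ell+\lambda_\ell^2\operatorname{err}(\eta_\ell).$$
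The conditional entropy of $x_{\ell-1}$ given $x_\ell$ is $\mathsf H_{\ell-1}-\mathsf H_\ell+\frac p2\log(2\pi e\lambda_\ell)$. The chain rule now gives
$$D_{\rm KL}(\mathsf P\|\mathsf Q)=D_{\rm KL}(\mathcal L(x_L)\|\varphi_{\eta_L})+\sum_\ell\Big[\mathsf H_\ell-\mathsf H_{\ell-1}-\frac{\lambda_\ell}2\mathsf I_\ell+\frac{\lambda_\ell}2\operatorname{err}(\eta_\ell)\Big].$$

By convexity, the first term is at most $Kp/(2L\lambda)$. Under Gaussian convolution, entropy grows at half the Fisher information, and the Fisher information is nonincreasing [19]. Thus $\mathsf H_\ell-\mathsf H_{\ell-1}\le\lambda_\ell\mathsf I_{\ell-1}/2$, and the entropy and Fisher terms sum to at most $\lambda\mathsf I_0\le\lambda Kp$. By (9), the remaining terms have mean at most $2\mathcal E/\sqrt\lambda$. Therefore $\mathbb E_UD_{\rm KL}(\mathsf P\|\mathsf Q)\le4\epsilon^2$, and Pinsker's inequality proves both claims. ∎

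**Resampling a small block.** Let $\mathcal B\subset\mathbb R^d$ be the centered ball of radius $\sqrt{Kd/\epsilon}$. Then $\mathbb P(V\notin\mathcal B)\le\epsilon$ and $|\mathcal B|\le(2\pi eK/\epsilon)^{d/2}$. By (8),
$$|\mathcal B|\,p(v\mid o)\le D:=(eK/\epsilon)^{d/2}.$$
Given $o$, draw $N=\lceil D/\epsilon^2\rceil$ uniform points $V_l\in\mathcal B$. Select one with probability proportional to independent estimates $\widehat p(V_l,o)$. Call the resulting kernel $\Gamma(\cdot\mid o)$.

For the analysis, put
$$a_l=\frac{|\mathcal B|\,\widehat p(V_l,o)}{Np_O(o)},\qquad a_l^*=\frac{|\mathcal B|\,p(V_l\mid o)}N .$$
The mean of the measure $\sum_la_l^*\delta_{V_l}$ is the restriction of $p(\cdot\mid o)$ to $\mathcal B$. Moreover,
$$\sum_l\Big|\frac{a_l}{\sum_ia_i}-a_l^*\Big|\le\Big|1-\sum_la_l^*\Big|+2\sum_l|a_l-a_l^*| .$$
Average over the draws and over $o\sim P_O$. The first term contributes at most $\epsilon+\sqrt{D/N}\le2\epsilon$. By Lemma 3, the second contributes at most $6\epsilon$. Adding the mass outside $\mathcal B$ gives
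$$\mathbb E\,d_{\rm TV}(\Gamma(\cdot\mid O),P_{V\mid O})\le9\epsilon/2.\tag{10}$$

If $r\le q$, apply (10) with $V=Y$. If $q=0$, return a draw from $Q$.

**The case $0<q<r$.** Apply the construction with $V=Z$, and let $P'(dy,dz)=Q_Y(dy)\Gamma(dz\mid y)$. Then $d_{\rm TV}(P',P)\le6\epsilon$.

Given $z\in\mathcal B$, draw $y\sim Q_Y$ and run the selection with $V_1$ fixed to $z$. Accept $y$ if the first point is selected. By symmetry, the acceptance probability given $y$ is $|\mathcal B|\Gamma(z\mid y)/N$, where $\Gamma(z\mid y)$ denotes the density. An accepted draw therefore has law $P'_{Y\mid Z=z}$.

Make at most $N'=\lceil N/\epsilon\rceil$ attempts. Return zero if all of them fail or if $z\notin\mathcal B$. Under $P'_Z$, the failure probability is at most
$$\int_{\mathcal B}p'_Z(z)\exp\{-N'|\mathcal B|p'_Z(z)/N\}\,dz\le N/N'\le\epsilon .$$
By (2), the expected TV error under $P'_Z$ is at most $13\epsilon$. Under $P_Z$, it is at most $19\epsilon$.

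In every case, the number of evaluations is
$$O\big(NN'(Kp)^2\epsilon^{-4}\big)=O\big(p^2(eK/\epsilon)^{k+11}\big).\qquad∎$$

### A.7 Proof of Theorem 4

Let $s=\nabla\log p_X$. Start the diffusion
$$d\bar Y_t=[s(\bar Y_t,Z)]_Y\,dt+\sqrt2\,dW_t$$
at $Y$. By conditional stationarity, $\bar X_t=(\bar Y_t,Z)$ has law $P$ for every $t$.

Condition on $X$ and on all $(\eta_\ell,\xi_\ell)$, and interpolate (1) with a drift that is frozen during each step. Girsanov's inequality, localized as in [16], bounds the expected KL divergence of the diffusion from this interpolation by
$$\frac14\sum_{\ell<L}\int_{\ell\lambda}^{(\ell+1)\lambda}\mathbb E\big\|s(\bar X_t)-\widehat s_{\eta_\ell}(\bar X_{\ell\lambda}+\sqrt{\eta_\ell}\,\xi_\ell)\big\|^2dt .$$
We split the difference into three terms.

- By (8) and $\lambda K\le1$, we have $\mathbb E\|s(\bar X_t)-s(\bar X_{\ell\lambda})\|^2\le K^2(2\lambda^2Kp+4\lambda p)\le6K^2\lambda p$.
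- With $X^\eta=X+\sqrt\eta\,\xi$, we have $s_\eta(X^\eta)=\mathbb E[s(X)\mid X^\eta]$. For $\eta\le2\lambda$, this gives $\mathbb E\|s(X)-s_\eta(X^\eta)\|^2\le\mathbb E\|s(X)-s(X^\eta)\|^2\le2K^2\lambda p$.
- By (9), $\mathbb E\operatorname{err}(\eta_\ell)\le2\mathcal E\lambda^{-3/2}$.

The expected divergence is thus at most $6T(K^2\lambda p+\mathcal E\lambda^{-3/2})\le12\epsilon^2$.

For an $m$-strongly log-concave target $\pi$, the Langevin semigroup $(\mathcal S_t)$ contracts $W_2$ by the factor $e^{-mt}$. It also satisfies $D_{\rm KL}(\mu\mathcal S_1\|\pi)\le W_2^2(\mu,\pi)/4$ [20]. Since $\mathbb EW_2^2(\delta_Y,P_{Y\mid Z})\le2Kp$,
$$\mathbb E\,D_{\rm KL}\big(\mathcal L(\bar Y_T\mid X)\,\|\,P_{Y\mid Z}\big)\le\frac{Kp}2e^{-2m(T-1)}\le\frac{\epsilon^2}2 .$$
Pinsker's inequality bounds the total error by $(\sqrt6+1/2)\epsilon\le3\epsilon$. ∎

### A.8 Proof of Corollary 1

The $nB$ outputs can be coupled with exact conditional draws except with probability $nB\epsilon'$. The exact CRT has level $\alpha$, which proves the first claim.

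For the second claim, divide $[-A,A]$ into intervals of length $a$, and treat its complement as one more bin. Let $\pi_z$ be the conditional density of $(X_1,X_2)$. Form $\pi_z'$ by redistributing each coordinate uniformly within its interval, using a fixed law for the exterior bin. The $L^1$ Poincaré inequality on squares and (8) give
$$\mathbb E\,d_{\rm TV}(\pi_Z,\pi_Z')\le Ca\,\mathbb E\!\int\|\nabla\pi_Z\|+\frac{2K}{A^2}\le Ca\sqrt{2K}+\frac{2K}{A^2}.$$
Choose $a$ and $A$ so that this is at most $\delta/6$. The dependence measure of the binned pair is then at least $\Delta_S-\delta/2$, and it is zero under $H_0$.

For each row, compute the TV distance between the empirical table of its $B$ binned draws and the product of that table's margins. Average over the $n$ rows. The number of bins depends only on $(K,\delta)$. With exact draws and sufficiently large $n,B=O_{K,\delta}(1)$, the average is therefore at distance less than $\delta/4$ from the binned dependence measure with probability at least $19/20$. Reject when it exceeds $\delta/4$. If $\epsilon'\le1/(20nB)$, the error probability is at most $1/10$. ∎
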